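# POLYNOMIAL PILOT SEQUENCES FOR SPARSE CHANNEL ESTIMATION: A THRESHOLD UNIFORM IN THE DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Applebaum, Bajwa, Calderbank, Haupt and Nowak place the pilots of an OFDM system with a prime number $N$ of tones at the values $Q(1),\dots,Q(M)$ of a polynomial of degree $R$. Their guarantee needs $M>N^{1/R}$. We determine how far the choice of coefficients can lower this requirement. Let $L\le N$ be the channel length and let $D=R(R+1)/2$. If $M<L^{1/D}/13$, no polynomial gives a restricted isometry with constant $1/4$, even of order two. For any fixed order, fixed $\eta>0$ and large $L$, some $M\le L^{(1+\eta)/D}+(\log L)^{O(1)}$ suffices, uniformly in $R$, and the polynomial can be found deterministically in time polynomial in $N$. At fixed sparsity, polylogarithmically many pilots therefore give a restricted isometry exactly when $R=\Omega(\sqrt{\log L/\log\log L})$.

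The proof rests on a new form of Vinogradov's mean value theorem. For fixed $\eta$, it saves $M^{(1-\eta)D}$ with $O(R^2\log R)$ variables and a constant $R^{O(R^2)}$. This order of the constant is optimal, and it improves on the classical $R^{O(R^3)}$.

***Index Terms*—** Channel estimation, deterministic RIP matrices, Weyl sums, Vinogradov's mean value theorem

## 1. INTRODUCTION

Every tone that an OFDM system spends on training is lost to data. When the channel is sparse, a small random set of pilots is enough to estimate it. Applebaum et al. [1], building on [2], replace the random set by $M$ consecutive values of a polynomial modulo $N$. They prove that every polynomial of degree $R$ gives the restricted isometry property (RIP) of order proportional to $M^{(\epsilon_1-\epsilon_2)/2^{R-1}}$, provided that $N^{1/(R-\epsilon_1)}\le M\le N$ and $0<\epsilon_2<\epsilon_1<1$. They close by asking whether performance depends strongly on the degree and the coefficients.

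We address two forms of that question: (i) how many pilots does the best polynomial of degree $R$ need, and (ii) how large must $R$ be before this number becomes polylogarithmic in the channel length $L$, as it is for random pilots?

For fixed sparsity, the answer to (i) is $L^{(2+o(1))/(R(R+1))}$, up to polylogarithmic factors and uniformly in $R$. The answer to (ii) is of order $\sqrt{\log L/\log\log L}$. The lower bound comes from Dirichlet's principle, and also yields channels that no estimator can distinguish. The main work is to show that this obstruction is essentially the only one, even when $M$ is just a large fixed power of $R$.

The earlier guarantees for polynomial pilots hold for all coefficients, and so cannot go substantially below $N^{1/R}$. These include the coherence bound $e^{3R}M^{-1/(9R^2\log R)}$ of [2] and the Weyl-type bound of Li and Nakos [3]. Without the polynomial constraint, [3] finds $O(S^2\log N)$ rows of coherence $1/S$ in polynomial time. Our subject is the price of the constraint.

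The closest work on the analytic side concerns Vinogradov's mean value theorem. For fixed $R$, our upper bound also follows by averaging from the theorem of Bourgain, Demeter and Guth [4] and Wooley [5]. Those results, like the large-value estimates in [6], have unspecified dependence on $R$. The explicit versions of Stechkin [7] and Ford [8] need only $O(R^2)$ variables, but their constants have size $R^{\Theta(R^3)}$. Steiner's constant for the sharp exponent [9] is larger. Such bounds are nontrivial only for $M\ge R^{\Omega(R)}$, so they cannot reach the threshold beyond degree about $(\log L)^{1/3}$.

Our argument works down to $M=R^{O(1)}$. It uses Hardy and Littlewood's idea of diminishing ranges [10], with consecutive ranges allowed to lie very close together. Writing a determinant of divided differences as an average of Vandermonde determinants is part of Hua's method; see [9, Lemma 4.3]. Comparing dyadic scales through entropy is familiar from work such as [11]. The new steps are a Cauchy–Binet scaling argument that extracts the full exponent from these close ranges, and the use of entropy to show that most of the ranges inherit a large sum.

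## 2. SYSTEM MODEL

We use the model of [1]. Throughout, $N$ is prime, $2\le L\le N$, $1\le M\le N$ and $2\le R<N$. Write $e(x)=e^{2\pi ix}$, $D_r=r(r+1)/2$ and $D=D_R$. The letters $c,C$ denote positive absolute constants, and logarithms are natural unless marked.

A polynomial $Q(m)=a_1m+\dots+a_Rm^R$ over $\mathbb Z_N$ is *admissible* if $a_R\ne0$. Its pilot set is $\mathcal P=\{Q(m):1\le m\le M\}$, so that $M/R\le|\mathcal P|\le M$. For a channel $h\in\mathbb C^L$ and a training vector $d_{tr}$ of energy $\mathcal E_{tr}$, the normalized observation is

$$y=\Psi h+w,\qquad \Psi_{p,\ell}=\mathcal E_{tr}^{-1/2}\,d_{tr}(p)\,e(-p\ell/N)\quad(p\in\mathcal P,\ 0\le\ell<L).$$

Here $w$ is circular complex white Gaussian noise of variance $1/\mathsf{SNR}$.

Unless stated otherwise, $d_{tr}(p)=\sqrt{C_p\mathcal E_{tr}/M}$, where $C_p$ counts the $m\le M$ with $Q(m)=p$. The coherence of $\Psi$ is then

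$$\mu=\max_{1\le\ell<L}|G(\ell)|,\qquad G(\ell)=\frac1M\sum_{m=1}^Me(-\ell Q(m)/N).$$

## 3. BACKGROUND

The matrix $\Psi$ satisfies RIP$(S,\delta)$ if $\big|\|\Psi v\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $S$-sparse $v$. By Geršgorin's theorem, this holds when $S\mu\le\delta$.

Under RIP$(2S,1/4)$, the Dantzig selector [12] with threshold $2\sqrt{\log L/\mathsf{SNR}}$ satisfies

$$\|\hat h-h\|_2^2\le C\min_{1\le k\le S}\left(\frac{k\log L}{\mathsf{SNR}}+\frac{\|h-h_k\|_1^2}{k}\right)\tag{1}$$

with probability $1-O(1/L)$, where $h_k$ is the best $k$-term approximation of $h$ [1, Lemma 3.2].

To study $G$, put $\gamma(x)=(x,x^2,\dots,x^R)$ and

$$f(\theta)=\frac1M\sum_{m=1}^Me(\theta\cdot\gamma(m)),\qquad J_{s,R}(M)=M^{2s}\int_{[0,1]^R}|f(\theta)|^{2s}\,d\theta .$$

By orthogonality, for each $z\in\mathbb Z^R$ the system

$$\sum_{i=1}^s\big(\gamma(m_i)-\gamma(m_{s+i})\big)=z,\qquad 1\le m_i\le M,\tag{2}$$

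has at most $J_{s,R}(M)$ solutions, with equality when $z=0$. Finally, define

$$T(R,\eta)=C_0\,\eta^{-2}\log(R/\eta),$$

where $C_0\ge1$ is an absolute constant fixed in Section 8.4.

## 4. DETERMINISTIC SELECTION OF THE COEFFICIENTS

Suppose that $0<\eta\le1/2$ and $M\ge L^{(1+\eta)/D}$. We choose the coefficients by the method of conditional expectations.

> **Procedure 1: Coefficient Selection**
>
> 1. Let $r\ge2$ be the least integer with $M^{D_r}\ge L^{1+\eta}$.
> 2. Put $s=\lceil D_rT(r,\eta/4)/2\rceil$ and $\Phi=\sum_{\ell=1}^{L-1}|G(\ell)|^{2s}$.
> 3. If $r<R$, set $a_R=1$ and $a_i=0$ for $r<i<R$.
> 4. For $k=r,r-1,\dots,1$, choose $a_k$ to minimize the average of $\Phi$ over $(a_1,\dots,a_{k-1})\in\mathbb Z_N^{k-1}$. Exclude $a_k=0$ when $k=R$.

Since $M\ge2$, the minimality of $r$ gives

$$r\le\min\{R,\ 1+\sqrt{3\log_2L}\}.\tag{3}$$

## 5. MAIN RESULTS

We begin with the obstruction. The three theorems of this section are proved in the appendix.

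**Theorem 5.1.** *Let $S\ge1$ be an integer and suppose that $\tau=\big(L/(2SM^D)\big)^{1/R}\ge1$. For every admissible $Q$ and every training vector on $\mathcal P$, there are $S$-sparse channels $h,h'$ of norm at most one with*

$$\|h-h'\|_2=1,\qquad\|\Psi(h-h')\|_2\le(26/\tau)^{2S-1}.$$

*If $\mathsf{SNR}\le\frac12(\tau/26)^{4S-2}$, then every estimator based on $y$ has $\ell_2$ error at least $1/2$, with probability at least $1/4$, on one of these channels.*

For example, fix $S$ and $\eta$, and let $2\le M\le L^{(1-\eta)/D}$. Then $R\le\sqrt{2\log_2L}$, so $\tau\ge\exp(c\eta\sqrt{\log L})$ for large $L$. No polylogarithmic SNR is sufficient in this range, in contrast with (1).

Just above $L^{1/D}$, almost every polynomial has a power saving in its coherence.

**Theorem 5.2.** *Let $0<\eta\le1/2$ and $L^{(1+\eta)/D}\le M\le N$, and let $r\le R$ be as in Procedure 1. All but a fraction $L^{-\eta/6}$ of the admissible polynomials satisfy*

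$$\mu\le CM^{-\kappa},\qquad\kappa=\frac{c\,\eta^3}{\log(r/\eta)},\tag{4}$$

*and hence give RIP$(S,\delta)$ whenever $S\le\delta M^\kappa/C$. The output of Procedure 1 satisfies (4). For fixed $\eta$, it can be computed with $N^{O(1)}$ arithmetic operations.*

Let $M^*$ be the least $M$ for which some admissible polynomial of degree $R$ gives RIP$(S,1/4)$.

**Corollary 5.3.** *Fix $S\ge2$ and $0<\eta\le1/2$. For $L\ge L_0(S,\eta)$, all primes $N\ge L$ and all $2\le R<N$,*

$$\tfrac1{13}L^{1/D}\ \le\ M^*\ \le\ L^{(1+\eta)/D}+(\log L)^{C(S,\eta)}.$$

*In particular, $M^*=L^{(1+o(1))/D}$ when $R=o(\sqrt{\log L/\log\log L})$. Moreover, $M^*$ is polylogarithmic in $L$ if and only if $R=\Omega(\sqrt{\log L/\log\log L})$.*

*Proof.* Apply Theorem 5.1 with one-tap channels. RIP$(2,1/4)$ forces $\tau\le31$, that is, $L\le2\cdot31^RM^D$. Since $D\ge3$ and $R/D\le2/3$, we get $M\ge L^{1/D}/13$.

For the upper bound, (3) gives $1/\kappa=O_\eta(\log\log L)$. Thus $M^\kappa\ge4CS$ once $M\ge(\log L)^{C(S,\eta)}$. Let $M$ be the least integer satisfying this condition and $M\ge L^{(1+\eta)/D}$. For large $L$ we have $M\le L\le N$, so Theorem 5.2 applies. ∎

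Because $M/R\le|\mathcal P|\le M$, the same condition on $R$ decides whether the number of distinct tones can be polylogarithmic.

Theorem 5.2 depends on the following estimate, in which $N$ and $L$ play no part.

**Theorem 5.4.** *Let $R\ge2$, $0<\eta\le1/2$ and $T=T(R,\eta)$.*

*(a) If $0<\epsilon\le1$ and $M\ge(2/\epsilon)^T$, then*

$$\operatorname{meas}\{\theta\in[0,1]^R:|f(\theta)|\ge\epsilon\}\le M^{-(1-\eta)D}.$$

*(b) For all integers $M\ge1$ and $s\ge DT/2$,*

$$J_{s,R}(M)\le2^{DT+1}M^{2s-(1-\eta)D}.$$

For fixed $\eta$, the constant in (b) is $R^{O(R^2)}$, and this order cannot be lowered. Indeed, when $M=R$, the sum $\sum_{i\le s}\gamma(m_i)$ takes at most $(s+1)^R$ values. By Cauchy–Schwarz, $J_{s,R}(R)\ge R^{2s}(s+1)^{-R}$. Any valid constant is therefore at least $R^{(1-\eta)D}(s+1)^{-R}$. For $s=\lceil DT/2\rceil$ and large $R$, this is $R^{\Omega(R^2)}$.

## 6. DISCUSSION

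The dependence on the coefficients is strong. The simulations in [1] use $a_1=\dots=a_R=1$. If $RM^R\le N/100$, all of these pilots lie in $[0,N/100]$, so $\mu\ge|G(1)|>0.99$. That polynomial needs $M$ of order at least $N^{1/R}$, however short the channel is. For fixed degree and sparsity, a typical polynomial needs only $L^{1/D+o(1)}$.

At slightly larger degree than the transition in Corollary 5.3, two known tools give the coherence bound of random pilots. The first is a theorem of Borwein, Erdélyi and Kós [13]: a nonzero polynomial of degree at most $M$ with coefficients in $\{0,\pm1\}$ vanishes at $1$ to order at most $c_1\sqrt M$, where $c_1$ is absolute. The second is the product argument behind Rudin's inequality [14].

**Proposition 6.1.** *Put $k=\lceil c_1\sqrt M\rceil$. If $R>k$ and $M^{k+1}<N$, then at least half of the admissible polynomials have $\mu\le\sqrt{8\log(6L)/M}$.*

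For fixed sparsity and large $L$, degree $O(\sqrt{\log L})$ thus allows $O(\log L)$ pilots.

These results are asymptotic. The constants have not been optimized, and we make no claim at the sizes simulated in [1].

## 7. CONCLUSIONS

At fixed sparsity, the best polynomial pilots of degree $R$ have threshold $L^{(2+o(1))/(R(R+1))}$, until that quantity becomes polylogarithmic. We have not determined the optimal dependence on growing sparsity. In particular, we do not know whether Theorem 5.4(a) holds under the weaker condition $M\ge(R/\epsilon)^{C(\eta)}$.

## 8. APPENDIX

### 8.1. Proof of Theorem 5.1

Lift $Q$ to the integers and write $Q(m)=\sum_{i=1}^Rb_i\binom mi$ with $b_i\in\mathbb Z$. Let $t=\lfloor\tau\rfloor\ge\tau/2$. Divide the $i$th coordinate of $[0,1)^R$ into $tM^i$ equal parts, which gives $t^RM^D\le L/(2S)$ boxes.

Two of the points $(\ell b_i/N)_{i\le R}\bmod1$ with $0\le\ell\le t^RM^D$ share a box. Hence some $1\le\ell\le L/(2S)$ satisfies $\|\ell b_i/N\|\le1/(tM^i)$ for all $i$, where $\|\cdot\|$ is the distance to the nearest integer. For $1\le m\le M$,

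$$\|\ell Q(m)/N\|\le\sum_{i\ge1}\frac1{t\,i!}\le\frac4\tau .$$

Let $v\in\mathbb R^L$ be the coefficient vector of $(1-z^\ell)^{2S-1}$. It has $S$ positive and $S$ negative entries, and $\|v\|_2\ge1$. Its frequency response on each pilot has modulus at most $(8\pi/\tau)^{2S-1}$. Take $h,h'$ to be the positive and negative parts of $v/\|v\|_2$. Since $8\pi<26$, the first claim follows for any training vector.

The two laws of $y$ have relative entropy $\mathsf{SNR}\,\|\Psi(h-h')\|_2^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The events $\|\hat h-h\|_2<1/2$ and $\|\hat h-h'\|_2<1/2$ are disjoint, so the two error probabilities sum to at least $1/2$. ∎

### 8.2. Closely spaced ranges

**Lemma 8.1.** *Let $n>R$, $\lambda\ge3$, $x_0>0$ and $0<\rho\le1/(40D^2)$. Put*

$$x_j=x_0\lambda^{j/D},\qquad W_j=[(1-\rho)x_j,(1+\rho)x_j].$$

*For any $\mathcal J\subseteq\{R+1,\dots,n\}$, each vector has at most*

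$$\prod_{j\in\mathcal J}\left(1+\frac{4\sqrt n\,\rho x_j}{\lambda}\right)$$

*representations as $\sum_{j\in\mathcal J}\gamma(m_j)$ with $m_j\in W_j\cap\mathbb Z$.*

*Proof.* Take two representations $(m_i)$ and $(m_i')$ of the same vector. For $i\in\{1,\dots,n\}\setminus\mathcal J$, set $m_i=m_i'=x_i$. Define

$$v_i=x_i\int_0^1\gamma'\big(m_i'+t(m_i-m_i')\big)\,dt,\qquad c_i=\frac{m_i-m_i'}{x_i}.$$

Then $|c_i|\le2\rho$ and $\sum_ic_iv_i=0$.

Let $\mathcal I\subseteq\{1,\dots,n\}$ have $R$ elements. By multilinearity, $\det(v_i)_{i\in\mathcal I}$ is an average, over points $z_i\in W_i$, of

$$R!\prod_{i\in\mathcal I}x_i\prod_{\substack{i,i'\in\mathcal I\\ i<i'}}(z_{i'}-z_i).$$

Let $\omega_{\mathcal I}>0$ be the value of this expression at $z_i=x_i$. For $i<i'$ we have $x_{i'}-x_i\ge(1-e^{-1/D})x_{i'}\ge x_{i'}/(2D)$. Each of the at most $D$ differences therefore has relative error at most $4\rho D\le1/(10D)$. It follows that

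$$0.9\,\omega_{\mathcal I}\le\det(v_i)_{i\in\mathcal I}\le e^{0.1}\omega_{\mathcal I}.\tag{5}$$

The quantity $\omega_{\mathcal I}$ is homogeneous of degree $R+\binom R2=D$ in the $x_i$. Shifting every index by one thus multiplies it by $\lambda$. Hence the sums $Z_j=\sum_{\mathcal I\subseteq\{1,\dots,j\}}\omega_{\mathcal I}^2$ satisfy $Z_j\ge\lambda^2Z_{j-1}>0$ for $j>R$.

Let $V_j$ have columns $v_1,\dots,v_j$, and put $\Gamma_j=V_jV_j^{\mathsf T}$. For $j>R$, the Cauchy–Binet formula and (5) show that $\Gamma_{j-1}$ is invertible and that

$$1+v_j^{\mathsf T}\Gamma_{j-1}^{-1}v_j=\frac{\det\Gamma_j}{\det\Gamma_{j-1}}\ge\frac{0.81\,Z_j}{e^{0.2}Z_{j-1}}\ge\frac{\lambda^2}2 .$$

So $v_j^{\mathsf T}\Gamma_{j-1}^{-1}v_j\ge\lambda^2/4$.

Now suppose that the two representations agree at all indices above some $j\in\mathcal J$. Then $c_jv_j=-V_{j-1}\mathbf c$, where $\mathbf c=(c_i)_{i<j}$. The matrix $V_{j-1}^{\mathsf T}\Gamma_{j-1}^{-1}V_{j-1}$ is an orthogonal projection, so

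$$c_j^2\lambda^2/4\le\|\mathbf c\|_2^2\le4n\rho^2.$$

Thus $|m_j-m_j'|\le4\sqrt n\rho x_j/\lambda$. Once the higher variables are fixed, $m_j$ has at most $1+4\sqrt n\rho x_j/\lambda$ possible values. Choosing the variables in decreasing order of index proves the lemma. ∎

### 8.3. Large sums on shifted intervals

For a function $g$ on $\mathbb Z$, let $g_k(y)$ be its average over the dyadic interval $[a2^k,(a+1)2^k)\cap\mathbb Z$ that contains $y$.

**Lemma 8.2.** *Let $g:\mathbb Z\to\mathbb C$ vanish outside $[0,2^K)$, with $|g|\le1$ and $|\sum_yg(y)|\ge\xi2^K>0$. There are a probability measure $\nu$ on $[0,2^K)\cap\mathbb Z$ and numbers $H_0\le\dots\le H_K$ such that*

$$\nu(y)\le\frac1{\xi2^K},\qquad H_K-H_0\le\log\frac1\xi,$$

*and the following holds. If $0\le k\le k'\le K$, $A\ge1$, and $t\ge0$ is a multiple of $2^k$, then*

$$\nu\{y:|g_k(y+t)|<\xi/A\}\le\frac1A+\frac t{2^{k'}}+\sqrt{2(H_{k'}-H_k)}.$$

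*Proof.* Give $[0,2^K)$ mass one. Recursively divide the mass of each dyadic interval between its two halves, in proportion to the moduli of the sums of $g$ over them. The triangle inequality and induction give

$$\nu(I)\le\frac{|\sum_{y\in I}g(y)|}{\xi2^K}$$

for every dyadic $I\subseteq[0,2^K)$. If both half-sums vanish, this bound shows that there is no mass to divide. In particular, $\nu_k\le|g_k|/(\xi2^K)$ pointwise.

Let $H_k$ be the Shannon entropy of $\nu_k$. Then $H_0\ge\log(\xi2^K)$ and $H_K=\log2^K$. Since $\nu_{k'}$ is obtained by averaging $\nu_k$ over intervals on which $\nu_{k'}$ is constant, the relative entropy of $\nu_k$ with respect to $\nu_{k'}$ equals $H_{k'}-H_k$. This difference is therefore nonnegative. By Pinsker's inequality, the two measures are within $\sqrt{(H_{k'}-H_k)/2}$ in total variation.

The measure $\nu_{k'}$ is a mixture of uniform measures on intervals of length $2^{k'}$, so translation by $t$ moves it by at most $t/2^{k'}$. By the triangle inequality, translation by $t$ moves $\nu_k$ by at most

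$$t/2^{k'}+\sqrt{2(H_{k'}-H_k)}.$$

Let $B=\{y\in\mathbb Z:|g_k(y)|<\xi/A\}$. The pointwise bound on $\nu_k$ gives $\nu_k(B)\le1/A$. Also, $B-t$ is a union of dyadic intervals of length $2^k$, so $\nu(B-t)=\nu_k(B-t)$. Combining these facts proves the lemma. ∎

### 8.4. Proof of Theorem 5.4

**Parameters.** Choose $K$ with $M<2^K\le2M$, and set

$$\xi=\epsilon/2,\qquad\Lambda=\log(1/\xi),\qquad A=\lceil13/\eta\rceil,\qquad U=\lfloor K/A\rfloor,\qquad\lambda=2^U,$$

$$\beta=\lceil\log_2(80D^2)\rceil,\qquad\rho=2^{1-\beta},\qquad b=\beta+1+\lceil\log_2A\rceil,\qquad n=(A-4)D.$$

We have $A\ge26$, $\Lambda\ge\log2$, $b=O(\log(R/\eta))$ and $K\ge T\Lambda$. Given any absolute constant $C_1\ge2$, a large enough $C_0$ therefore ensures

$$U\ge C_1Ab\Lambda.\tag{6}$$

In particular, $U\ge\max(A,b)$.

For integers $2U<u\le3U$ and $1\le j\le n$, define

$$x_j=2^u\lambda^{j/D},\qquad k_j=u+\lfloor jU/D\rfloor-\beta,\qquad t_j=2^{k_j}\lfloor x_j/2^{k_j}\rfloor .$$

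The dependence on $u$ is suppressed. Since $2^{k_j+\beta}\le x_j<2^{k_j+\beta+1}$ and $x_j\le2^{K-U}$, we have

$$U\le k_j\le K-b,\qquad2^{k_j+1}\le\rho x_j<2^{k_j+2},\qquad t_j\le2^{k_j+b}/A.\tag{7}$$

Let $g(m)=e(\theta\cdot\gamma(m))$ for $1\le m\le M$, and $g(m)=0$ otherwise. With $p=(A-11)D$, put

$$F(\theta)=\frac1{U2^K}\sum_{2U<u\le3U}\ \sum_{0\le y<2^K}\ \sum_{\substack{\mathcal J\subseteq\{R+1,\dots,n\}\\|\mathcal J|=p}}\ \prod_{j\in\mathcal J}|g_{k_j}(y+t_j)|^2 .$$

We show that $F$ has a small integral, and that $F$ is not too small wherever $|f|\ge\epsilon$.

**The integral of $F$.** Fix $u$, $y$ and $\mathcal J$. Let $I_j$ be the dyadic interval of length $2^{k_j}$ containing $y+t_j$. Every point of $I_j-y$ is within $2^{k_j+1}$ of $x_j$, so $I_j-y\subseteq W_j$ by (7).

By the binomial theorem, an equation $\sum_{\mathcal J}\gamma(m_j)=\sum_{\mathcal J}\gamma(m_j')$ is preserved when $y$ is subtracted from every variable. Lemma 8.1 and (7) then show that each vector has at most

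$$\prod_{j\in\mathcal J}\left(1+\frac{16\sqrt n\,2^{k_j}}\lambda\right)\le\prod_{j\in\mathcal J}\frac{17\sqrt n\,2^{k_j}}\lambda$$

representations with $m_j\in I_j$. There are at most $\prod2^{k_j}$ tuples in all. By Parseval's identity, the integral of $\prod_{\mathcal J}|g_{k_j}(y+t_j)|^2$ is at most $(17\sqrt n/\lambda)^p$. There are at most $2^n\le4^p$ sets $\mathcal J$, so

$$\int F(\theta)\,d\theta\le(68\sqrt n/\lambda)^p.\tag{8}$$

**A lower bound for $F$.** Suppose that $|f(\theta)|\ge\epsilon$. Then $|\sum g|\ge\xi2^K$, so Lemma 8.2 supplies $\nu$ and $H_0,\dots,H_K$. Draw $u$ uniformly, and independently draw $y$ from $\nu$. Call an index $j$ *bad* if $|g_{k_j}(y+t_j)|<\xi/A$.

Each integer $k$ equals $k_j$ for at most $D$ pairs $(u,j)$. Indeed, $j$ determines $u$, and $jU/D$ must lie in a given half-open interval of length $U$. Hence

$$\sum_{u,j}(H_{k_j+b}-H_{k_j})\le D\sum_{k=0}^{K-b}(H_{k+b}-H_k)\le Db\Lambda .$$

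Apply Lemma 8.2 with $k=k_j$ and $k'=k_j+b$. By (7), Cauchy–Schwarz and (6), the expected number of bad indices is at most

$$\frac{2n}A+\sqrt{\frac{2nDb\Lambda}U}\le3D .$$

With probability at least $1/2$ there are at most $6D$ bad indices. In that case, at least $n-6D-R\ge p$ indices above $R$ are not bad. Since $\nu(y)\le1/(\xi2^K)$, this happens for at least a fraction $\xi/2$ of all pairs $(u,y)$. Therefore

$$F(\theta)\ge\frac\xi2\left(\frac\xi A\right)^{2p}.\tag{9}$$

**Conclusion.** By (8) and (9),

$$\operatorname{meas}\{|f|\ge\epsilon\}\le\left(\frac{136\sqrt n\,A^2\xi^{-3}}{\lambda}\right)^p .$$

The logarithm of the numerator is $O(b+\Lambda)=O(b\Lambda)$. If $C_1$ is large enough, (6) makes the numerator at most $\lambda^{1/A}$. The measure is then at most $2^{-(A-12)UD}$.

Since $U\ge A$, we have $K<A(U+1)\le(A+1)U$. Thus

$$(A-12)U\ge(1-13/A)K\ge(1-\eta)\log_2M,$$

which proves (a).

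Part (b) is trivial if $M<2^T$. Otherwise, apply (a) with $\epsilon=2M^{-1/T}\le1$. Since $|f|\le1$ and $2s\ge DT$,

$$\int|f|^{2s}\le\epsilon^{DT}+M^{-(1-\eta)D}\le2^{DT+1}M^{-(1-\eta)D}.\qquad∎$$

### 8.5. Proof of Theorem 5.2

Write $d=D_r$ and $T=T(r,\eta/4)$, and take $s$ and $\Phi$ from Procedure 1.

First, $M^{r-1}\le N$. For $r=2$ this is a hypothesis. For $r\ge3$, minimality gives $M^{r(r-1)/2}<L^{1+\eta}\le N^{3/2}$, which implies it.

Fix $a_{r+1},\dots,a_R$ arbitrarily, and let $a_1,\dots,a_r$ be independent and uniform in $\mathbb Z_N$. Each $1\le\ell<L$ is invertible modulo $N$. By orthogonality, $M^{2s}\,\mathbb E|G(\ell)|^{2s}$ is at most the total number of solutions of (2), in degree $r$, with $z\equiv0\pmod N$.

The coordinate $z_k$ has at most $1+2sM^k/N\le3s\max(1,M^k/N)$ possible values. Theorem 5.4(b), applied with $r$ and $\eta/4$, gives

$$\mathbb E\Phi\le(3s)^r\,2^{dT+1}\,M^{\eta d/4}\cdot LM^{-d}\max(1,M^r/N).$$

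Using $M^d\ge L^{1+\eta}$, $r\le2d/3$, $L\le N$ and $\eta\le1/2$, we have

$$LM^{-d}\le M^{-2\eta d/3},\qquad LM^{r-d}/N\le M^{-d/3}\le M^{-2\eta d/3}.$$

Also $r\le\sqrt s$ and $dT\le2s$, so $(3s)^r2^{dT+1}\le C^{2s}$. If $r=R$, conditioning on $a_R\ne0$ at most doubles the expectation. After enlarging $C$, in both cases

$$\mathbb E\Phi\le C^{2s}M^{-\eta d/3}.\tag{10}$$

By Markov's inequality, all but a fraction $M^{-\eta d/6}\le L^{-\eta/6}$ of the admissible polynomials have $\mu^{2s}\le\Phi\le C^{2s}M^{-\eta d/6}$. Since $2s\le2dT$, they have $\mu\le CM^{-\eta/(12T)}$, which gives (4). Procedure 1 never increases the conditional expectation of $\Phi$. Its output therefore obeys the bound in (10), and hence (4).

It remains to bound the cost. For each $\ell$, expand

$$|G(\ell)|^{2s}=\sum_{z\in\mathbb Z^r,\ |z_k|<sM^k}c_{\ell,z}\,e\Big(-\frac\ell N\sum_{k\le r}a_kz_k\Big).$$

There are at most $(2s)^rM^d$ terms. We have $M^d\le N^3$: this is immediate for $r=2$, and for $r\ge3$ it follows from $d\le2D_{r-1}$ and minimality. By (3), $(2s)^r=O_\eta(N)$.

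The coefficients $c_{\ell,z}$ can thus be computed by $2s$ convolutions of polynomial size. Averaging over $a_1,\dots,a_{k-1}$ keeps exactly the terms with $z_1\equiv\dots\equiv z_{k-1}\equiv0\pmod N$. So each of the at most $rN$ averages in Procedure 1 takes $N^{O(1)}$ operations. ∎

### 8.6. Proof of Proposition 6.1

Fix $1\le\ell<L$ and $a_{k+1},\dots,a_R$. Take $a_1,\dots,a_k\in\mathbb Z_N$ and $\phi\in[0,1)$ independent and uniform, and put $\zeta_m=\operatorname{Re}e(\phi-\ell Q(m)/N)$.

We claim that $\mathbb E\prod_{m\in I}\zeta_m=0$ for every nonempty $I\subseteq\{1,\dots,M\}$. Otherwise, some choice of signs has $\sum_{m\in I}\pm1=0$ and $\sum_{m\in I}\pm m^i\equiv0\pmod N$ for $1\le i\le k$. These congruences are equalities, because $M^{k+1}<N$. Then $\sum_{m\in I}\pm z^m$ vanishes at $1$ to order at least $k+1$, contradicting [13].

By convexity, $e^{t\zeta}\le\cosh t+\zeta\sinh t$ for $|\zeta|\le1$. Expanding the product gives

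$$\mathbb E\,e^{t\sum_m\zeta_m}\le(\cosh t)^M\le e^{Mt^2/2}.$$

Hence $\Pr(\sum_m\zeta_m\ge xM)\le e^{-Mx^2/2}$ for $x>0$. If $|G(\ell)|\ge2x$, then $\sum_m\zeta_m\ge xM$ for at least a third of the phases $\phi$. So $\Pr(|G(\ell)|\ge2x)\le3e^{-Mx^2/2}$. Take $x^2=2\log(6L)/M$ and sum over $\ell$. ∎

## 9. REFERENCES

[1] L. Applebaum, W. U. Bajwa, A. R. Calderbank, J. Haupt, and R. Nowak, "Deterministic pilot sequences for sparse channel estimation in OFDM systems," in *Proc. Int. Conf. Digital Signal Processing*, 2011.

[2] J. Haupt, L. Applebaum, and R. Nowak, "On the restricted isometry of deterministically subsampled Fourier matrices," in *Proc. Conf. Information Sciences and Systems*, 2010.

[3] Y. Li and V. Nakos, "Deterministic sparse Fourier transform with an $\ell_\infty$ guarantee," arXiv:1903.00995.

[4] J. Bourgain, C. Demeter, and L. Guth, "Proof of the main conjecture in Vinogradov's mean value theorem for degrees higher than three," *Ann. of Math.*, vol. 184, 2016.

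[5] T. D. Wooley, "Nested efficient congruencing and relatives of Vinogradov's mean value theorem," *Proc. London Math. Soc.*, vol. 118, 2019.

[6] R. C. Baker, C. Chen, and I. E. Shparlinski, "Bounds on the norms of maximal operators on Weyl sums," arXiv:2107.13674.

[7] S. B. Stechkin, "On mean values of the modulus of a trigonometric sum," *Trudy Mat. Inst. Steklov.*, vol. 134, 1975.

[8] K. Ford, "Vinogradov's integral and bounds for the Riemann zeta function," *Proc. London Math. Soc.*, vol. 85, 2002.

[9] R. S. Steiner, "Effective Vinogradov's mean value theorem via efficient boxing," arXiv:1603.02536.

[10] R. C. Vaughan, *The Hardy–Littlewood Method*, 2nd ed., Cambridge University Press, 1997.

[11] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, vol. 180, 2014.

[12] E. J. Candès and T. Tao, "The Dantzig selector: Statistical estimation when $p$ is much larger than $n$," *Ann. Statist.*, vol. 35, 2007.

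[13] P. Borwein, T. Erdélyi, and G. Kós, "Littlewood-type problems on $[0,1]$," *Proc. London Math. Soc.*, vol. 79, 1999.

[14] W. Rudin, "Trigonometric series with gaps," *J. Math. Mech.*, vol. 9, 1960.
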